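# SHARP COMPLEXITY OF THE AUGMENTED LAGRANGIAN METHOD WITH TWO PENALTY PARAMETERS FOR TV-KL AND TV-L¹ DENOISING ON FINE GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian method of Wu, Zhang and Tai for total variation (TV) restoration has two penalty parameters, and their experiments favor unequal values. We determine how much the second parameter can gain. We consider denoising with $L^1$ or Kullback–Leibler (KL) fidelity, data in $(0,1]$, constant penalties and one inner sweep. On sufficiently fine grids we find, up to absolute constants, the worst-case number of iterations needed for a normalized energy error $\varepsilon$, as a function of both penalties. The upper bound is attained by the average of the iterates, after a small positivity correction. The lower bound holds for all their convex combinations. With equal penalties no grid-independent count is possible. For TV-$L^1$, a rescaling of one constraint that does not depend on $\varepsilon$ already gives the best count of the method. For TV-KL it does not: every such rescaling needs at least order $\varepsilon^{-2}$ iterations, whereas two separately chosen penalties need order $\varepsilon^{-3/2}$. These conclusions persist when the penalties are tuned to the image.

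## 1. Introduction

Total variation regularization [13] is combined with an $L^1$ fidelity for impulsive noise [12] and with the KL divergence for Poisson noise [9]. Wu, Zhang and Tai [15] solve both models by introducing the constraints $p=\nabla u$ and $z=Ku$, where $K$ is the blur. In contrast to [6, 14], they give each constraint its own penalty, $r_p$ and $r_z$. They prove convergence for every pair, without a rate, and observe numerically that $r_p\ne r_z$ can be faster. It is natural to ask how large this gain can be, and whether it amounts to more than a change of units in one constraint.

The general theory does not settle the question. With one inner sweep the algorithm is an alternating direction method, so its averages converge at the rate $O(1/k)$ [7]. The constant, however, can grow under grid refinement, and the lower bounds in [2, 4] use specially constructed convex problems. The choice of two penalties has been analyzed for quadratic restoration [11]. Adaptive rules have been proposed for mesh-dependent problems [1] and for several constraints [10].

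The closest work is that of Jacobs, Léger, Li and Osher [8]. For TV denoising with quadratic fidelity, they proved a grid-independent bound $O(\varepsilon^{-3/2})$ for a form of Douglas–Rachford splitting. Their idea of comparing the iterates with a mollified minimizer underlies our upper bound. Chizat [3] applied it to gradient methods on measures and proved matching lower bounds, and our first example is in that spirit. We know of no earlier result that determines the iteration count as a function of two penalties, or that shows a second penalty improving its exponent.

Let $\alpha$ be the weight of the fidelity. When a fixed continuum problem is discretized, $\alpha$ is proportional to the mesh width. Put $\rho=\alpha r_p$ and $\tau=r_z/\alpha$. For denoising with data in $(0,1]$, small $\varepsilon$ and $\alpha\le\varepsilon^4$, we prove that the worst-case iteration count is of exact order

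$$\Phi_\varepsilon(\rho,\tau)=\frac{\rho}{\varepsilon^2}+\frac1{\rho\varepsilon}+\frac\tau\varepsilon+\frac1{\tau\varepsilon^\nu},\qquad \nu=\begin{cases}1&\text{for TV-}L^1,\\2&\text{for TV-KL}.\end{cases}\tag{1}$$

The error and the admissible outputs are defined in Section 3. The lower bound needs only $\alpha\le\varepsilon^2$. The upper bound holds for every $\alpha$ at the price of a factor $\log^2(1/\varepsilon)$ for TV-KL. Minimizing (1) gives the following orders.

| Penalties | TV-$L^1$ | TV-KL |
|---|---|---|
| $r_p=r_z$, best value | $\alpha^{-1}\varepsilon^{-1}$ | $\alpha^{-1}\varepsilon^{-1}$ |
| $r_z/r_p=\alpha^2$, best scale | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ |
| best pair | $\varepsilon^{-3/2}$ | $\varepsilon^{-3/2}$ |

The KL column reflects a conflict between two features of the data. Edges call for a small $\rho$, while isolated bright pixels on a dark background call for a large $\tau$. No ratio chosen independently of $\varepsilon$ serves both.

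Section 2 fixes notation and Section 3 describes the model and the algorithm. Section 4 proves (1) and shows that the lower bound survives tuning to the image. Section 5 draws the consequences for each fidelity, and Section 6 concludes.

## 2. Notation

Images are periodic $N\times N$ arrays, $\nabla$ is the forward difference gradient, and $|\cdot|$ is the Euclidean length at a pixel. We write $\int a$ for the mean of $a$ over all pixels. The inner product, the norms $\|\cdot\|$ and $\|\cdot\|_1$, and the measure of a set all refer to this mean. Put

$$D=\nabla/\alpha,\qquad J(u)=\int|Du|.$$

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

Let $G_\delta u$ be the mean of the translates of $u$ by $(i,j)$, $0\le i,j<\lceil\delta/\alpha\rceil$. Then

$$J(G_\delta u)\le J(u),\qquad \|u-G_\delta u\|_1\le2\delta J(u),\qquad \|DG_\delta u\|^2\le \frac{2M}{\delta}J(u)\ \text{ if }0\le u\le M.\tag{2}$$

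The last bound holds because the differences telescope, so that $|DG_\delta u|\le2M/\delta$.

A *stripe image* depends only on the column index. We regard it as a function on a discrete circle with spacing $\alpha$ and length $\Lambda=\alpha N$. For a subset $B$ of this circle, $|B|$ is $\alpha$ times its cardinality, $B'$ is its complement, and $u_B$ is the mean of $u$ on $B$. For stripe images,

$$\Lambda J(u)\ge2(\max u-\min u)\ge2|u_B-u_{B'}|.\tag{3}$$

## 3. The restoration problem and the iteration count

Let $0<f\le1$ be the observed image. Define

$$\phi(z,f)=|z-f|\quad(\text{TV-}L^1),\qquad \phi(z,f)=z-f-f\log(z/f)\quad(\text{TV-KL}),$$

where the second function is $+\infty$ for $z\le0$. Up to an additive constant, the energy of [15] with $K=I$, divided by $\alpha N^2$, is

$$E(u)=J(u)+\int\phi(u,f).$$

Both fidelities are nonnegative and satisfy

$$\phi(\beta z,\beta f)=\beta\phi(z,f),\qquad\phi(z+t,f)\le\phi(z,f)+t\qquad(\beta>0,\ t\ge0).\tag{4}$$

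By truncation there is a minimizer $u^*$ with $\min f\le u^*\le\max f$. It satisfies $J(u^*)\le E(u^*)\le E(1)\le1$. We write $e(u)=E(u)-E(u^*)$ and call $u$ *$\varepsilon$-accurate* if $e(u)\le\varepsilon$.

With unnormalized sums, the augmented Lagrangian is

$$\mathscr L=\sum\Big(|p|+\alpha\phi(z,f)+\lambda_p\cdot(p-\nabla u)+\lambda_z(z-u)+\frac{r_p}2|p-\nabla u|^2+\frac{r_z}2|z-u|^2\Big).$$

We study Algorithms 4.1–4.2 of [15] with $L=1$, the setting used in their experiments.

**Algorithm 3.1.** Set $p^{-1}=0$, $z^{-1}=0$, $\lambda_p^0=0$, $\lambda_z^0=0$. For $k=0,1,\dots$:

1. Let $u^k$ minimize $\mathscr L(\cdot,p^{k-1},z^{k-1};\lambda^k)$.
2. Let $(p^k,z^k)$ minimize $\mathscr L(u^k,\cdot,\cdot;\lambda^k)$.
3. Set $\lambda_p^{k+1}=\lambda_p^k+r_p(p^k-\nabla u^k)$ and $\lambda_z^{k+1}=\lambda_z^k+r_z(z^k-u^k)$.

An *output at step $k$* is an image

$$x=u_++\sigma,\qquad u\in\operatorname{conv}\{u^0,\dots,u^k\},\quad0\le\sigma\le\varepsilon.$$

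The weights and the shift may depend on $f$. Taking the positive part never increases $E$, so lower bounds for outputs apply to the last iterate, the best iterate and all weighted averages. The shift is allowed because one nonpositive pixel makes the KL energy infinite.

Let $n_\varepsilon(f;\rho,\tau)$ be the first step with an $\varepsilon$-accurate output. The *worst-case count* is its supremum over $N$ and $f$, with $\alpha$ fixed.

If $f$ is a stripe image, so are all outputs. By averaging over translates, $u^*$ can also be taken to be a stripe image. For the same reason, repeating $f$ periodically on a larger grid does not change $n_\varepsilon$.

## 4. Complexity of the augmented Lagrangian method

Throughout this section $\varepsilon$ is smaller than an absolute constant.

### 4.1. Basic estimates

We use the standard Douglas–Rachford form of the algorithm [5]. Put

$$Au=(\sqrt\rho\,Du,\sqrt\tau\,u),\qquad g(\sqrt\rho\,q,\sqrt\tau\,z)=\int|q|+\int\phi(z,f),$$

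so that $E=g\circ A$. Let $P$ be the orthogonal projection onto the range of $A$, and $P^\perp=I-P$. Set $q^k=p^k/\alpha$ and

$$v^k=(\sqrt\rho\,q^k,\sqrt\tau\,z^k),\qquad\mu^k=-\Big(\frac{\lambda_p^{k+1}}{\sqrt\rho},\frac{\lambda_z^{k+1}}{\alpha\sqrt\tau}\Big),\qquad y^k=v^k+\mu^k.$$

In these variables $\mathscr L/(\alpha N^2)=g(v)-\langle\mu,v-Au\rangle+\frac12\|v-Au\|^2$. Algorithm 3.1 therefore gives $u^0=0$, $y^0=0$ and

$$\begin{gathered}v^k=\operatorname{prox}_g(y^k),\qquad\mu^k\in\partial g(v^k),\qquad Au^{k+1}=P(v^k-\mu^k),\\ y^{k+1}=y^k+Au^{k+1}-v^k=Pv^k+P^\perp\mu^k.\end{gathered}\tag{5}$$

The first lemma is classical.

**Lemma 4.1.** *Let $y^k,\tilde y^k$ be orbits of (5) with arbitrary starting points, and let $E(w)<\infty$. Then*

$$\|y^{k+1}-\tilde y^{k+1}\|^2\le\|y^k-\tilde y^k\|^2-2\langle v^k-\tilde v^k,\mu^k-\tilde\mu^k\rangle\le\|y^k-\tilde y^k\|^2,\tag{6}$$

$$\|Au^{k+1}-A\tilde u^{k+1}\|\le\|y^k-\tilde y^k\|,\tag{7}$$

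$$2\big(g(v^k)-E(w)\big)\le\|y^k-Aw\|^2-\|y^{k+1}-Aw\|^2.\tag{8}$$

*Proof.* We have $\|Pa+P^\perp b\|^2\le\|a+b\|^2-2\langle a,b\rangle$. Take $a=v^k-\tilde v^k$ and $b=\mu^k-\tilde\mu^k$. Monotonicity gives $\langle a,b\rangle\ge0$, hence (6). It also gives $\|a-b\|\le\|a+b\|$, hence (7). For (8), take $a=v^k-Aw$ and $b=\mu^k$ and use the subgradient inequality. □

**Lemma 4.2.** *For Algorithm 3.1, put $\bar u=\frac1k\sum_{j=1}^ku^j$ and $\bar v=\frac1k\sum_{j=0}^{k-1}v^j$. For every $w$,*

$$g(\bar v)+\frac k4\|A\bar u-\bar v\|^2\le E(w)+\frac{\|Aw\|^2}k.\tag{9}$$

*Moreover, every $u\in\operatorname{conv}\{u^0,\dots,u^k\}$ satisfies*

$$\rho\|Du\|^2+\tau\|u\|^2\le144\Big(\rho\|Dw\|^2+\tau\|w\|^2+k\,e(w)+\frac1\rho+\frac1{\tau(\min u^*)^2}\Big).\tag{10}$$

*Proof.* By (5), $y^k=k(A\bar u-\bar v)$. Sum (8) and use convexity together with $\|y^k-Aw\|^2\ge\frac12\|y^k\|^2-\|Aw\|^2$. This gives (9).

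Optimality of $u^*$ provides $\mu^*=(\xi/\sqrt\rho,\eta/\sqrt\tau)\in\partial g(Au^*)$ with $P\mu^*=0$. Here $|\xi|\le1$ and $|\eta|\le1/\min u^*$. Consequently $kg(\bar v)\ge kE(u^*)-\langle\mu^*,y^k\rangle$, and (9) yields

$$\|y^k\|^2\le8\|Aw\|^2+8k\,e(w)+16\|\mu^*\|^2.$$

Since $Au^j=P(2y^j-y^{j-1})$, we obtain (10). □

### 4.2. The upper bound

We need a nearly optimal image with a small Dirichlet energy. This is delicate for TV-KL, whose fidelity is not uniformly Lipschitz.

**Lemma 4.3.** *Let $0<\delta\le\frac12$ and $\ell=\log(1+1/\delta)$. There is an image $0\le w\le4$ with $e(w)\le C\delta$ and $\|Dw\|^2\le C\ell^2/\delta$. The factor $\ell^2$ can be omitted for TV-$L^1$, and also for TV-KL when $\alpha\ell^2\le\delta^3$.*

*Proof.* For TV-$L^1$, take $w=G_\delta u^*$ and use (2). For TV-KL we proceed in two steps.

*Step 1: uniform smoothing.* Put $b=u^*+\delta$ and $\zeta=\log((1+\delta)/b)\in[0,\ell]$. At each pixel, let $a_1\ge a_2$ be the moduli of the two forward differences of $b$. Let $A_1,A_2$ be the corresponding moduli for $\log b$.

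For $0<t\le\delta$, the differences of $u^*+t\zeta$ have moduli $a_i-tA_i$. The derivative of their Euclidean length at $t=0$ is at most $-A_1/\sqrt2$. By (4), the fidelity increases by at most $t\ell$. Minimality of $u^*$ thus gives $\alpha^{-1}\int A_1\le\sqrt2\,\ell$.

Also $A_2\le3\ell A_1$. Indeed, if $a_1\ge b/2$, then $A_1\ge1/3$ and $A_2\le\ell$. Otherwise $A_2\le2a_1/b\le3A_1$. Hence $J(\log b)\le C\ell^2$.

Set $a=G_{\delta/\ell^2}b$, so that $\delta\le a\le2$. Concavity of the logarithm and (2) give

$$e(a)\le\delta+\|\log b-G_{\delta/\ell^2}\log b\|_1\le C\delta,\qquad\|Da\|^2\le C\ell^2/\delta.$$

*Step 2: smoothing by intensity level.* Assume $\alpha\ell^2\le\delta^3$. For $\vartheta\in[0,1]$, put $t_i=2^{i-1+\vartheta}\delta$, keeping the indices $i\ge0$ with $t_i<2$. Then

$$a=t_0+\sum_ia^{(i)},\qquad a^{(i)}=\min\{(a-t_i)_+,t_i\}.$$

At every pixel $\sum_i|Da^{(i)}|\le2|Da|$. The sum equals $|Da|$ unless some $t_i$ separates the three values in the difference stencil. For uniformly random $\vartheta$, this happens with probability at most $C\alpha|Da|/\delta$. We can therefore choose $\vartheta$ so that

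$$\sum_iJ(a^{(i)})\le J(a)+C\alpha\|Da\|^2/\delta\le J(a)+C\delta.$$

By (4), the image $a-a^{(i)}+t_i\ge a$ has energy at most $E(a)+C\delta-J(a^{(i)})+t_i$. Since $e(a)\le C\delta$ and $t_i\ge\delta/2$, it follows that $J(a^{(i)})\le Ct_i$.

Now let $w=t_0+\sum_iG_{\delta t_i}a^{(i)}$. Then $w\le4$, $\int w=\int a$ and $J(w)\le J(a)+C\delta$. By (2),

$$\|Dw\|\le C\sum_i\sqrt{t_i/\delta}\le C/\sqrt\delta.$$

Since $t_0+\sum_{l<i}t_l=t_i$, any numbers $0\le b_i\le t_i$ satisfy

$$\log\Big(t_0+\sum_ib_i\Big)\ge\log t_0+\sum_i\log(1+b_i/t_i),$$

with equality for $b_i=a^{(i)}$. Therefore

$$\int f\log(a/w)\le\sum_i t_i^{-1}\|a^{(i)}-G_{\delta t_i}a^{(i)}\|_1\le C\delta\sum_it_i\le C\delta.$$

This proves $e(w)\le C\delta$. □

**Theorem 4.4.** *Suppose that the fidelity is $L^1$, or that it is KL and $\alpha\le\varepsilon^4$. For all $N,f,\rho,\tau$ and all $k\ge C\Phi_\varepsilon(\rho,\tau)$, the output $\bar u_++\varepsilon/4$ is $\varepsilon$-accurate. For TV-KL with arbitrary $\alpha>0$, the same holds after the first term of (1) is multiplied by $\log^2(1/\varepsilon)$.*

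*Proof.* Let $\sigma=\varepsilon/4$. We may assume $k\tau\ge\sigma^{-\nu}$. For real $s$ and $z$, we claim that

$$\phi(s_++\sigma,f)\le\phi(z,f)+\frac{k\tau}4(s-z)^2+2\sigma.\tag{11}$$

Put $d=|s-z|$ and $t=s_++\sigma$. For $L^1$, and for KL with $t\ge z>0$, we have

$$\phi(t,f)-\phi(z,f)\le d+\sigma\le d^2/(4\sigma)+2\sigma.$$

For KL with $t<z$, the difference is at most $\log(z/t)\le(d-\sigma)/\sigma\le d^2/(4\sigma^2)$. This proves (11).

Write $\bar v=(\sqrt\rho\,\bar q,\sqrt\tau\,\bar z)$. We also have

$$J(\bar u_++\sigma)\le J(\bar u)\le\|\bar q\|_1+\frac{k\rho}4\|D\bar u-\bar q\|^2+\frac1{k\rho}.$$

Combining this with (11) and (9) gives

$$e(\bar u_++\sigma)\le e(w)+\frac{\rho\|Dw\|^2+\tau\|w\|^2+1/\rho}k+\frac\varepsilon2.$$

Take $w$ from Lemma 4.3 with $\delta=c\varepsilon$. For small $\varepsilon$, the condition $\alpha\le\varepsilon^4$ implies $\alpha\ell^2\le\delta^3$. □

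### 4.3. The lower bound

Assume $\alpha\le\varepsilon^2$. We construct five stripe images, none of which depends on the penalties. The first two confine the iterates by means of (10). For the other three we follow the iteration directly.

**Lemma 4.5** (an edge). *There is a stripe image for which $n=n_\varepsilon(f;\rho,\tau)$ satisfies*

$$\rho/\varepsilon\le C(n\varepsilon+\tau+1/\rho+1/\tau).\tag{12}$$

*Proof.* Take complementary arcs with $|B|=|B'|\in[8,9]$. Let $f=1$ on $B$ and $f=1/4$ on $B'$. Put $\chi=(4/\Lambda)(1_B-1_{B'})$, so that $|\chi|\le1/4$. By (3), every stripe image $x$ satisfies

$$E(x)\ge\int\big(\phi(x,f)+\chi x\big).\tag{13}$$

The integrand is minimized by $u^*=f$ for $L^1$ and by $u^*=f/(1+\chi)$ for KL. Equality holds in (13) at this image, so it minimizes $E$. Note that $u^*\ge4/5$ on $B$ and $1/4\le u^*\le1/3$ on $B'$.

Wherever $|x-u^*|\ge1/10$, the integrand exceeds its minimum by at least $c$. An $\varepsilon$-accurate output is therefore within $1/10$ of $u^*$ outside a set of length $C\varepsilon$. It must change by at least $1/4$ along an arc of length $C\varepsilon$, so $\|Dx\|^2\ge c/\varepsilon$.

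If $x=u_++\sigma$, then $|Dx|\le|Du|$. Apply (10) with $w=G_\delta u^*$. Since $\phi$ is Lipschitz on $[1/4,1]$, (2) gives

$$c\rho/\varepsilon\le C(\rho/\delta+\tau+n\delta+1/\rho+1/\tau).$$

Choose $\delta$ to be a sufficiently large constant multiple of $\varepsilon$. □

**Lemma 4.6** (a gap that barely closes). *There are absolute constants $M_0,\gamma_0>0$ with the following property. For each $\gamma\in[M_0\varepsilon,\gamma_0]$ there is a stripe image for which $n=n_\varepsilon(f;\rho,\tau)$ satisfies*

$$\tau\le C(n\gamma+\rho/\gamma+1/\rho+1/\tau).\tag{14}$$

*Proof.* Let $f=1$ on an arc $B$ and $f=\varepsilon^2$ on $B'$. Put $b=10^{-4}$.

For $L^1$, choose $|B'|\in[1/2,1]$ and $|B|-|B'|\in[\gamma,2\gamma]$. By (3),

$$\begin{aligned}\Lambda(E(x)-E(1))&\ge2|x_B-x_{B'}|+|B||1-x_B|-|B'|(1-x_{B'})\\&\ge|x_B-x_{B'}|+\gamma|1-x_B|.\end{aligned}$$

Thus $u^*\equiv m:=1$. The image $w=0$ has $e(w)\le C\gamma$.

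For KL, choose $|B|\in[b,2b]$ and $2-|B'|\in[\gamma,2\gamma]$. Put $m=\int f\ge b/3$ and $\psi(t)=t-1-\log t$. With $a=|B'|(1-\varepsilon^2/m)\in[2-3\gamma,2-\gamma]$, we have

$$\begin{aligned}\Lambda(E(x)-E(m))&=\Lambda J(x)-a(x_B-x_{B'})+\Lambda\int f\psi(x/m)\\&\ge\gamma|x_B-x_{B'}|+b\,\psi(x_B/m).\end{aligned}$$

Thus $u^*\equiv m$. Let $w$ equal $m$ on $B$, equal $\gamma$ at distance at least $\gamma$ from $B$, and be linear in between. Then $w_{B'}\le3\gamma$, and the identity above gives

$$\Lambda e(w)\le2m-(2-3\gamma)(m-3\gamma)+2\varepsilon^2\log(1/\gamma)\le C\gamma.$$

In both cases $\|Dw\|^2\le C/\gamma$ and, for small $\gamma_0$, $\|w\|^2\le2bm^2$. For large $M_0$, the displayed inequalities force every $\varepsilon$-accurate output $x=u_++\sigma$ to have $x_B,x_{B'}\ge m/2$. Hence $\|u\|\ge m/3$. Since $288b<1/18$, the term $\tau\|w\|^2$ in (10) can be absorbed on the left. This proves (14). □

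The next observation serves for two of the remaining images.

**Lemma 4.7.** *Let $f$ be a stripe image with $\Lambda\le1$, and let $\beta\ge40\varepsilon$. For $L^1$, assume $f\ge\beta$ on at least three quarters of the circle. For KL, assume $\int f\ge\beta/2$. Then every $\varepsilon$-accurate stripe image satisfies $x\ge\beta/10$ everywhere.*

*Proof.* By (3) and (4), replacing $x$ by the constant $\max x$ lowers the energy by at least $\max x-\min x$. This difference is therefore at most $\varepsilon$.

Suppose $\max x\le\beta/8$. Adding $\beta/8$ to $x$ then lowers the energy by at least $\beta/16$ for $L^1$, and by at least $\frac\beta2\log2-\frac\beta8$ for KL. Both amounts exceed $\varepsilon$, a contradiction. Hence $\min x\ge\beta/8-\varepsilon\ge\beta/10$. □

Put $Y(w)=(0,\sqrt\tau\,w)$, $s=\sqrt{\rho/\tau}$ and $H=(I+s^2D^*D)^{-1}$. Then

$$PY(w)=AHw,\qquad\|P^\perp Y(w)\|\le\|Y(w)-Aw\|=\sqrt\rho\,\|Dw\|.\tag{15}$$

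On stripe images, extended periodically to $\mathbb Z$, the operator $H$ is convolution with $H_i=H_0\omega^{|i|}$. Here $0<\omega<1$ solves $(1-\omega)^2/\omega=\alpha^2/s^2$, and $H_0=(1-\omega)/(1+\omega)$. In particular,

$$\sum_iH_i=1,\qquad H_0\le\frac\alpha{2s},\qquad1-\omega\le\frac\alpha s,\qquad\sum_iH_i(\alpha i)^2=2s^2.\tag{16}$$

**Lemma 4.8** (a dim image). *There is a stripe image for which $n=n_\varepsilon(f;\rho,\tau)$ satisfies*

$$1/\rho\le C(n\varepsilon+1/\tau+\varepsilon^2\tau).\tag{17}$$

*Proof.* Take $\Lambda\in[1/2,1]$. By sampling a fixed smooth profile, choose $1/100\le h\le1$ with $|Dh|+|D^*Dh|\le C$. We require $h=1$ on at least three quarters of the circle and $h=1/100$ on at least one tenth. Let $\kappa=1/200$.

We claim that, for the data $h$ and a small absolute constant $c_1$,

$$\max\{k\rho,\ \rho/\tau,\ \rho\tau\}\le c_1\quad\Longrightarrow\quad\|(u^j-2h)_+\|_1\le\kappa\quad(0\le j\le k).\tag{18}$$

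Assume this for now, and take $f=\beta h$ with $\beta=100\varepsilon$. By (4), its iterates are $\beta$ times those for the data $h$ with penalties $(\beta\rho,\beta\tau)$. Thus, if $k\beta\rho$, $\rho/\tau$ and $\beta^2\rho\tau$ are at most $c_1$, every output at step $k$ satisfies $\|(x-2f-\varepsilon)_+\|_1\le\beta/200$. By Lemma 4.7, an $\varepsilon$-accurate output makes this norm at least $7\beta/1000$. One of the three conditions therefore fails for $k=n$, which gives (17).

It remains to prove (18).

*The initial phase.* Put $w_0=0$, and let $w_{j+1}$ minimize $\phi(z,h)+\frac\tau2(z-w_j)^2$ pointwise. For both fidelities, $w_j\le w_{j+1}\le h$ and $h-w_{j+1}\le\tau(w_{j+1}-w_j)$. Hence $h-w_j\le(\tau/(1+\tau))^j$.

Moreover, $w_j$ is a 1-Lipschitz function of the value of $h$. For $L^1$ it equals $\min\{h,j/\tau\}$. For KL, differentiating the optimality condition in $h$ gives

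$$(\tau+h/w_{j+1}^2)\,w_{j+1}'=\tau w_j'+1/w_{j+1}.$$

Since $w_{j+1}\le h$, induction yields $0\le w_j'\le1$.

Put $x_j=2w_{j+1}-w_j\le2h$. One step of (5) from $Y(w_j)$ produces $Au=PY(x_j)$ and the new point $Y(w_{j+1})-P^\perp Y(x_j)$. By (15), $\|P^\perp Y(x_j)\|\le C\sqrt\rho$. Thus (6) and (7) give

$$\|y^j-Y(w_j)\|\le Cj\sqrt\rho,\qquad\|u^{j+1}-x_j\|\le C(j+1)\sqrt{\rho/\tau}.$$

Let $m=\lceil(1+\tau)\log(8/\kappa)\rceil$. For small $c_1$ we have $Cm\sqrt{\rho/\tau}\le\kappa/8$. This proves (18) for $j\le m$, and also gives $\|y^m-Y(h)\|\le\kappa\sqrt\tau/4$.

Let hats denote the orbit starting at $Y(h)$. By (6) and (7), $\|u^{m+j}-\hat u^j\|\le\kappa/4$ for $j\ge1$. It suffices to prove $\|(\hat u^{j+1}-2h)_+\|_1\le\kappa/2$ for $0\le j<k$.

*The later phase for $L^1$.* We have

$$-jP^\perp Y(h)=\big(j\rho HDh/\sqrt\rho,\ -j\rho HD^*Dh/\sqrt\tau\big).$$

Both numerators have modulus at most $Cc_1\le1$, so this vector belongs to $\partial g(Y(h))$. By induction it equals $\hat\mu^j$, while $\hat v^j=Y(h)$. Hence $\hat u^{j+1}=Hh\le h+C\rho/\tau\le2h$.

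*The later phase for KL.* Put $d_j=\|\hat y^{j+1}-\hat y^j\|=\|A\hat u^{j+1}-\hat v^j\|$. Then $\hat z^0=h$ and $d_0\le C\sqrt\rho$. Apply (6) to the orbit and its shift by one step. Using $(a-b)^2/(ab)\ge\log^2(a/b)$, we get

$$d_j^2-d_{j+1}^2\ge2\int h\,\frac{(\hat z^{j+1}-\hat z^j)^2}{\hat z^{j+1}\hat z^j}\ge\frac1{50}\|\log\hat z^{j+1}-\log\hat z^j\|^2.$$

Summation and the Cauchy–Schwarz inequality give $\|\log(\hat z^j/h)\|^2\le Cj\rho$. Also $\|\hat u^{j+1}-\hat z^j\|^2\le d_j^2/\tau\le C\rho/\tau$. The set $\{\hat u^{j+1}>2h\}$ therefore has measure at most $Cc_1$.

Next, (8) gives

$$g(\hat v^j)\le E(h)+d_j\|\hat y^j-Ah\|\le C+C(j+1)\rho\le C.$$

Thus $J(\hat u^{j+1})\le\|\hat q^j\|_1+d_j/\sqrt\rho\le C$. Since $\hat u^{j+1}\le2$ somewhere, (3) yields $\hat u^{j+1}\le C$ everywhere. Hence $\|(\hat u^{j+1}-2h)_+\|_1\le Cc_1$, which proves (18). □

The next lemma is where the two fidelities lead to different exponents.

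**Lemma 4.9** (faint or sparse data). *There are two stripe images such that the larger $n$ of their iteration counts satisfies*

$$1/\tau\le C(n\varepsilon^\nu+\varepsilon^2/\rho).\tag{19}$$

*Proof.* Choose $\beta\in[M_1\varepsilon,2M_1\varepsilon]$ with $1/\beta$ an integer. The absolute constant $M_1\ge40$ is fixed at the end, and until then no constant depends on it. Put $d=1$ for $L^1$ and $d=1/\beta$ for KL. Note that $\alpha d\le\varepsilon$.

Let $B$ be an arc made of cells of $d$ consecutive points, and let $S$ consist of the first point of each cell. Set

$$f=\beta d\ \text{ on }S,\qquad f=\varepsilon^2\ \text{ elsewhere}.$$

The *short image* has $\Lambda\in[1/2,1]$ and $3/4\le|B|/\Lambda\le4/5$. The *long image* has $|B|=|B'|\in[8,9]$.

For KL we may assume $s\ge\alpha d$, since otherwise $\rho/\tau\le\varepsilon^2$ and (19) holds. The points of $S$ are at least $d$ apart. Except for the nearest point on each side, the kernel weight of such a point is at most the mean of the $d$ weights leading up to it. Thus (16) gives $H1_S\le2H_0+1/d\le2\beta$, and

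$$Hf\le H\sqrt f\le3\beta\quad\text{(KL)}.$$

For $L^1$ we simply have $Hf\le f_{\max}=\beta$.

Suppose $k\tau\beta^\nu\le c_2$, where $c_2$ is a small absolute constant. We show that, for one of the two images, no output at step $k$ is $\varepsilon$-accurate. This implies (19).

*Step 1: the iterates.* Put $U^j=\sum_{i=0}^ju^i$ and $Z^j=\sum_{i=0}^jz^i$, with $Z^{-1}=0$. We prove by induction, for $0\le j<k$, that $q^j=0$ and

$$z^j=f\quad(L^1),\qquad0<z^j\le2f,\quad Z^j\le\sqrt{2(j+1)f/\tau}\quad(\mathrm{KL}).$$

Assume this for the indices below $j$. Then (5) gives $y^j=AU^j-Y(Z^{j-1})$ and $Py^j=PY(z^{j-1})$. By (15),

$$U^j=H(Z^{j-1}+z^{j-1}).\tag{20}$$

Hence $0\le\tau U^j\le2\tau HZ^{j-1}$. This is at most $2k\tau\beta$ for $L^1$ and $6\beta\sqrt{2k\tau}$ for KL. So $\tau U^j\le1/20$ for small $c_2$.

By (20), $\rho D^*DU^j=\tau(Z^{j-1}+z^{j-1}-U^j)$, whose $L^1$ norm is at most $2\tau\int U^j\le1/10$. The function $\rho DU^j$ has mean zero and $\Lambda\le18$. Thus (3) gives $|\rho DU^j|\le1$, which means that $q^j=0$.

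The value $z^j$ is determined by $\tau(U^j-Z^j)\in\partial\phi(z^j,f)$. For $L^1$, this is solved by $z^j=f$, because $\tau U^j$ and $\tau(j+1)f$ lie in $[0,1]$. For KL it reads

$$f/z^j=1-\tau U^j+\tau Z^j\ge\tfrac12+\tau Z^j.$$

Hence $z^j\le2f$ and $(Z^j)^2-(Z^{j-1})^2\le2Z^jz^j\le2f/\tau$. The induction is complete.

Differencing (20) gives $u^j=H(2z^{j-1}-z^{j-2})$ for $1\le j\le k$, and $|2z^{j-1}-z^{j-2}|\le4f$. By (16), $|H_{i+1}-H_i|\le(\alpha/s)(H_i+H_{i+1})$. Every output at step $k$ therefore satisfies

$$0\le x\le4Hf+\varepsilon\le13\beta,\qquad|Dx|\le24\beta/s.\tag{21}$$

*Step 2: the case $s\le10^{-3}$.* Use the short image. A midpoint of $B'$ is at distance at least $1/25$ from $S$. Compare each kernel weight on $S$ with the $d$ weights leading up to it, as above. These lie at distance at least $1/30$ from the midpoint. Chebyshev's inequality and (16) then give $Hf\le1800s^2\beta+\varepsilon^2$ at the midpoint. By (21), $x<\beta/10$ there. Lemma 4.7 shows that $x$ is not $\varepsilon$-accurate.

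*Step 3: the case $s>10^{-3}$.* Use the long image. Now $|Dx|\le C\beta$. Suppose that $x$ is $\varepsilon$-accurate. We claim that, apart from points and cells of total length $C\varepsilon/\beta$,

$$x\le\beta/5\ \text{ on }B',\qquad x\ge2\beta/5\ \text{ on }S.\tag{22}$$

For $L^1$, the argument of (13) gives $e(x)\ge\frac34\|x-f\|_1$. Markov's inequality then yields (22).

For KL, put $m=\beta|B|/(2+|B|)\ge4\beta/5$. Since $x\le1$, we have $\phi(x,\varepsilon^2)\ge x-\varepsilon$. Also $|S|=\beta|B|$ and $|x_B-x_S|\le C\beta\alpha d\le C\varepsilon$. With $\psi(t)=t-1-\log t$, (3) gives

$$\begin{aligned}\Lambda E(x)&\ge(|B'|-2)x_{B'}+(2+|B|)x_S-\beta|B|\big(1+(\log x)_S\big)-C\varepsilon\\&\ge6x_{B'}+\beta|B|\big(\psi(x/m)\big)_S-\beta|B|\log m-C\varepsilon.\end{aligned}$$

On the other hand, $\Lambda E(m1_B+\varepsilon^21_{B'})\le-\beta|B|\log m$. Hence $x_{B'}+\beta(\psi(x/m))_S\le C\varepsilon$, and Markov's inequality again yields (22).

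By (22), $x$ changes by at least $\beta/5$ along an arc of length $C\varepsilon/\beta$. Since $|Dx|\le C\beta$, we get $\beta\le C\varepsilon$. This is false once $M_1$ is large enough. □

**Theorem 4.10.** *Let $\alpha\le\varepsilon^2$. For each fidelity there are five stripe images $f_1,\dots,f_5$, each with $N\le18/\alpha$, such that*

$$\max_i n_\varepsilon(f_i;\rho,\tau)\ge c\,\Phi_\varepsilon(\rho,\tau)\qquad\text{for all }\rho,\tau>0.$$

*Proof.* Take the images of Lemmas 4.5, 4.6, 4.8 and 4.9, with $\gamma=M_2\varepsilon$ in Lemma 4.6. Let $n$ be the largest of their counts. For small $\varepsilon$, (17) and (19) imply

$$1/\rho\le C(n\varepsilon+\varepsilon^2\tau),\qquad1/\tau\le C(n\varepsilon^\nu+\varepsilon^4\tau).$$

Then (12) gives $\rho\le C\varepsilon(n\varepsilon+\tau)$, and (14) becomes

$$\tau\le C\big(M_2n\varepsilon+\tau/M_2+\varepsilon^2\tau\big),$$

with $C$ independent of $M_2$. Fix $M_2$ large and then take $\varepsilon$ small. We obtain $\tau\le Cn\varepsilon$. Substituting back gives $\rho\le Cn\varepsilon^2$, $1/\rho\le Cn\varepsilon$ and $1/\tau\le Cn\varepsilon^\nu$. Thus each term of (1) is at most $Cn$. □

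### 4.4. Penalties tuned to the image

In practice the penalties are chosen after seeing the data. Placing the five images side by side shows that this does not help in the worst case.

**Theorem 4.11.** *Let $\alpha\le\varepsilon^2$ and $M>0$. For each fidelity there is one image $f$, on a sufficiently large grid, such that*

$$n_\varepsilon(f;\rho,\tau)\ge\min\{M,\ c\,\Phi_\varepsilon(\rho,\tau)\}\qquad\text{for all }\rho,\tau>0.$$

*Proof.* Take $f_1,\dots,f_5$ from Theorem 4.10 for the accuracy $6\varepsilon$, and repeat them so that they have a common period. Choose $c$ so that $\max_in_{6\varepsilon}(f_i;\rho,\tau)\ge c\Phi_\varepsilon(\rho,\tau)$. Let $f^{(m)}$ consist of $m$ periods of $f_1$, followed by $m$ periods of $f_2$, and so on.

Suppose that every $f^{(m)}$ violates the assertion. Then there are penalties $(\rho_m,\tau_m)$ and an $\varepsilon$-accurate output $x_m$ at a step $k_m<\min\{M,c\Phi_\varepsilon(\rho_m,\tau_m)\}$. We let $m\to\infty$ with all other parameters fixed.

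For any data, $\|y^1\|=\|v^0\|\le\sqrt\tau$. By (6), the steps $\|y^{j+1}-y^j\|$ do not increase. Hence $\|y^j\|\le j\sqrt\tau$ and $\|Au^j\|\le3j\sqrt\tau$. It follows that

$$\|x_m\|\le3M+1,\qquad\|Dx_m\|\le3M\sqrt{\tau_m/\rho_m},\qquad\max x_m=O(\sqrt m).$$

Let $x_{m,i}$ be the mean of the $m$ periods of $x_m$ in the $i$th block, regarded as a periodic image. Its differences are the means of those of $x_m$, up to $O(m^{-1/2})$. Let $E_i$ be the energy for $f_i$. Convexity gives

$$\tfrac15\sum_iE_i(x_{m,i})\le E(x_m)+o(1).$$

Concatenating minimizers gives $\min E\le\frac15\sum_i\min E_i+o(1)$. Along a subsequence, each $x_{m,i}$ converges to some $x_i$. By lower semicontinuity, $x_i$ is $5\varepsilon$-accurate for $f_i$. For the image of Lemma 4.5 this limit cannot be constant, so $s_m^2=\rho_m/\tau_m$ stays bounded along the subsequence.

The blocks of $P$ are $s^2DHD^*$, $sDH$, $sHD^*$ and $H$. For bounded $s$, their kernels decay exponentially and uniformly. We now compare the orbit for $f^{(m)}$ with the concatenation of the five periodic orbits for the same penalties. After division by $\sqrt{\tau_m}$, these periodic orbits are bounded pointwise up to step $M$.

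The proximal map is nonexpansive and acts pixel by pixel. Each step thus introduces a new error only through $P$, and this error decays exponentially away from the five junctions. Its normalized norm is $o(1)$. By induction, the iterates $u^j$, $j\le M$, differ by $o(1)$ from the concatenated ones.

Consequently $x_{m,i}$ is within $o(1)$ of an output for $f_i$ at step $k_m$. Each $E_i$ is continuous at $x_i$, where it is finite. For large $m$, all five outputs are therefore $6\varepsilon$-accurate. This contradicts the choice of $c$. □

## 5. Applications

Put $\theta=\tau/\rho=r_z/(\alpha^2r_p)$. Fixing $\theta$ is equivalent to multiplying one constraint by a fixed constant and then using a single penalty. From (1),

$$\min_{\rho>0}\Phi_\varepsilon(\rho,\theta\rho)=2\varepsilon^{-3/2}\sqrt{(1+\theta\varepsilon)(1+\theta^{-1}\varepsilon^{1-\nu})}.\tag{23}$$

Theorems 4.4 and 4.10 turn (23) into sharp counts for small $\varepsilon$. By Theorem 4.11, with $M$ larger than (23), these counts keep their order if the free penalties may depend on $f$.

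### 5.1. TV-$L^1$ denoising

**Corollary 5.1.** *Let $\alpha\le\varepsilon^2$. With $r_p=r_z$, the best worst-case count is $\asymp\alpha^{-1}\varepsilon^{-1}$. Over all pairs it is $\asymp\varepsilon^{-3/2}$, and this order is attained with $r_z/r_p=\alpha^2$ and $r_p=\sqrt\varepsilon/\alpha$.*

*Proof.* Take $\nu=1$ in (23), with $\theta=\alpha^{-2}$ and with $\theta=1$. For every $\theta$, the right-hand side is at least $2\varepsilon^{-3/2}$. □

The gain over equal penalties is thus of order $\sqrt\varepsilon/\alpha$, which is unbounded under grid refinement. For this fidelity, one change of units captures all of it.

We add a comment on blur. Suppose that $K$ is a periodic convolution with a nonnegative kernel of sum one, and that some minimizer takes values in $[0,1]$. With $Au=(\sqrt\rho Du,\sqrt\tau Ku)$, the proof of Theorem 4.4 for $L^1$ applies to the uncorrected output $\bar u$. Indeed, (9) is unchanged and $K$ does not increase $\|\cdot\|_1$ or $\|\cdot\|$. The TV-$L^1$ upper bound therefore holds for these deblurring problems too.

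### 5.2. TV-KL denoising

**Corollary 5.2.** *Let $\alpha\le\varepsilon^4$. For a prescribed ratio $\theta$, the best worst-case count is*

$$\asymp\ \theta^{-1/2}\varepsilon^{-2}+\theta^{1/2}\varepsilon^{-1}.\tag{24}$$

*With $r_p=r_z$ it is $\asymp\alpha^{-1}\varepsilon^{-1}$. Over all pairs it is $\asymp\varepsilon^{-3/2}$, and this order is attained exactly when*

$$r_p\asymp\sqrt\varepsilon/\alpha,\qquad r_z\asymp\alpha/\sqrt\varepsilon.$$

*Finally, let $\theta(\alpha)$ be any rule for the ratio that does not depend on $\varepsilon$ or $f$. There is $c_\theta>0$ such that, for all small $\varepsilon$,*

$$\limsup_{\alpha\to0}\ \sup_{N,f}\ \inf_{\rho>0}\ n_\varepsilon\big(f;\rho,\theta(\alpha)\rho\big)\ge c_\theta\,\varepsilon^{-2}.$$

*Proof.* For $\nu=2$, (23) is twice the expression in (24). Equal penalties correspond to $\theta=\alpha^{-2}$. The first two terms of (1) have sum $O(\varepsilon^{-3/2})$ exactly when $\rho\asymp\sqrt\varepsilon$. The last two have this order exactly when $\tau\asymp1/\sqrt\varepsilon$.

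For the final assertion, use Theorem 4.11. If $\theta(\alpha)$ is unbounded as $\alpha\to0$, the second term of (24) makes the upper limit infinite. Otherwise the first term gives the bound. □

For TV-KL, then, the two penalties must move in opposite directions as the required accuracy increases. Their optimal ratio is $r_z/r_p\asymp\alpha^2/\varepsilon$.

## 6. Conclusion

We have determined the worst-case iteration count of the method of Wu, Zhang and Tai for TV-$L^1$ and TV-KL denoising on fine grids, for every constant pair of penalties. For TV-$L^1$ the second penalty acts as a change of units. For TV-KL it improves the count from order $\varepsilon^{-2}$ to order $\varepsilon^{-3/2}$, and no choice of constant penalties or averaging weights does better.

The lower bounds concern small fidelity weights, so they do not cover the parameter range of the experiments in [15]. The upper bounds concern the averaged output. We leave open the sharp count for the last iterate, for TV-KL with blur, and for penalties that vary during the iteration.

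## References

[1] S. Bartels and M. Milicevic, *Alternating direction method of multipliers with variable step sizes*, arXiv:1704.06069.

[2] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610.

[3] L. Chizat, *Convergence rates of gradient methods for convex optimization in the space of measures*, Open J. Math. Optim., **3** (2022); arXiv:2105.08368.

[4] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in "Splitting Methods in Communication, Imaging, Science, and Engineering," Springer, (2016), 115–163.

[5] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., **55** (1992), 293–318.

[6] M. A. T. Figueiredo and J. M. Bioucas-Dias, *Deconvolution of Poissonian images using variable splitting and augmented Lagrangian optimization*, in "IEEE Workshop on Statistical Signal Processing," (2009), 733–736.

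[7] B. He and X. Yuan, *On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method*, SIAM J. Numer. Anal., **50** (2012), 700–709.

[8] M. Jacobs, F. Léger, W. Li and S. Osher, *Solving large-scale optimization problems with a convergence rate independent of grid size*, SIAM J. Numer. Anal., **57** (2019), 1100–1123.

[9] T. Le, R. Chartrand and T. J. Asaki, *A variational approach to reconstructing images corrupted by Poisson noise*, J. Math. Imaging Vision, **27** (2007), 257–263.

[10] L. Lozenski, M. T. McCann and B. Wohlberg, *An adaptive multiparameter penalty selection method for multiconstraint and multiblock ADMM*, preprint, 2025.

[11] H. Nien and J. A. Fessler, *A convergence proof of the split Bregman method for regularized least-squares problems*, arXiv:1402.4371.

[12] M. Nikolova, *A variational approach to remove outliers and impulse noise*, J. Math. Imaging Vision, **20** (2004), 99–120.

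[13] L. Rudin, S. Osher and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Physica D, **60** (1992), 259–268.

[14] S. Setzer, G. Steidl and T. Teuber, *Deblurring Poissonian images by split Bregman techniques*, J. Visual Commun. Image Repres., **21** (2010), 193–199.

[15] C. Wu, J. Zhang and X.-C. Tai, *Augmented Lagrangian method for total variation restoration with non-quadratic fidelity*, Inverse Problems and Imaging, **5** (2011), 237–261.
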